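\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{The petrol station game: convergence without contraction.\\
A parameter-free analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the petrol station game of Bagagiolo, Pontiroli and Roman\`o, every station revises its price daily in reply to a publicly displayed average. Convergence to equilibrium is known from a contraction argument, whose constant can be arbitrarily close to one. We prove an estimate that needs no contraction. The cost of each station may be any coercive sum of convex functions of its gap from the average, its price change and its price. If there is an equilibrium at distance $D$ from the initial prices, in the infinity norm, then prices converge to an equilibrium, and no price changes by more than $3D/(n+1)$ on day $n$. The constant does not depend on the costs or on the number of stations, and it cannot be lowered below $2$, even in the original model. If prices and the displayed average lie on a common grid, the estimate gives exact convergence in finitely many days. We also characterize existence and uniqueness of the equilibrium for the original cost terms with heterogeneous coefficients, price constraints and atomless estimation errors of full support. For the original model with common coefficients, we find the least contraction constant over all norms.
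\end{abstract}

\section{Introduction}
\label{sec:intro}

In 2023 Italy required petrol stations to display the regional average fuel price. A rule of this kind gives all stations a common signal, which is itself produced by their earlier decisions. It is natural to ask whether this feedback makes prices settle, and how many days that takes.

Bagagiolo, Pontiroli and Roman\`o \cite{BPR} model the problem as a mean field game, in the spirit of the meeting-time game of \cite{GLL}. Each of $m$ stations chooses tomorrow's price by minimizing an expected cost, which depends on its present price and on a Gaussian estimate of the average. The price vector then evolves as $p_{n+1}=G(p_n)$. Their main result \cite[Proposition 2]{BPR} is that $G$ is a contraction for the infinity norm $\|\cdot\|$. Hence there is a unique equilibrium $p^*$ and, with $D=\|p_0-p^*\|$ and $L<1$ the contraction constant,
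\begin{equation}
\label{eq:banach}
\|p_n-p^*\|\le L^nD,\qquad \|p_{n+1}-p_n\|\le(1+L)L^nD .
\end{equation}
The constant $L$ obtained there tends to one when the estimate of a single station becomes precise, when the penalty on high prices becomes small, or when changing the price becomes expensive. In these limits \eqref{eq:banach} gives no decay. Price constraints are left open in \cite[Remark 3]{BPR}.

Our main result, Theorem \ref{thm:main}, replaces the second estimate in \eqref{eq:banach} by
\begin{equation}
\label{eq:intro}
\|p_{n+1}-p_n\|\le\frac{1+L+L^{n+1}}{1+L+\dots+L^n}\,L^nD\le\frac{3D}{n+1}.
\end{equation}
The first bound is smaller than the one in \eqref{eq:banach} for every $n\ge1$, and the second contains no parameter of the model. Moreover, \eqref{eq:intro} holds with $L=1$, for any equilibrium $p^*$, in a much larger class of games with convex costs. This class allows arbitrary integrable estimation errors, no penalty on high prices, price floors and caps, prices on a grid, and a displayed median in place of the mean. The estimate concerns the daily price changes, that is, the distance of each price from the best reply. The distance from $p^*$ admits no parameter-free rate (Remark \ref{rem:meaning}). We also prove the following.
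\begin{itemize}
\item In the larger class, every orbit converges as soon as an equilibrium exists. If prices and the displayed index lie on a common grid and each station has at most $M+1$ consecutive admissible prices, an exact equilibrium is reached within $2M$ days, for every $m$ (Corollaries \ref{cor:conv} and \ref{cor:grid}).
\item For the cost terms of \cite{BPR}, with real prices, the arithmetic mean and errors having continuous, strictly increasing distribution functions, we give necessary and sufficient conditions for existence and for uniqueness under price constraints. When there is no equilibrium, prices escape at a common speed, which we identify (Theorem \ref{thm:class}).
\item In the original model with common coefficients, we find the least contraction constant over all norms (Proposition \ref{prop:lambda}). In that model the number $3$ in \eqref{eq:intro} cannot be replaced by a number below $2$ (Proposition \ref{prop:sharp}). We do not determine the best constant in $[2,3]$.
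\end{itemize}

The rest of this Introduction compares these results with earlier work. Section \ref{sec:model} contains the model and the convergence and equilibrium results. Section \ref{sec:examples} gives examples on sharpness and a numerical comparison.

\medskip
{\it \underline{Earlier work}.}
Our maps $G$ are order-preserving and nonexpansive. For such maps, the general theory gives convergence of bounded orbits to periodic orbits (see \cite{AGLN} and its references), and to fixed points under a stronger monotonicity hypothesis \cite{Jiang}. These results are qualitative. For averaged iterations of nonexpansive maps in normed spaces, the sharp dimension-free order of the residual $\|G(p_n)-p_n\|$ is $1/\sqrt n$ \cite{CSV,BC}. The order $1/n$ is obtained by Halpern's method, which changes the iteration by pulling it back towards the starting point. In Hilbert spaces, Park and Ryu \cite{PR} obtain in this way the bound $(1+L)L^nD/(1+L+\dots+L^n)$, which has the same form as \eqref{eq:intro}. See \cite{LR} for Bellman operators and \cite{BCL} for general normed spaces. Here the iteration is determined by the stations and is not modified.

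Among results on games, best replies under strategic complementarity converge monotonically from extremal initial data \cite{MR,AJ}. Sequential best replies in aggregative games are studied through potentials in \cite{Jensen}. Simultaneous replies to a broadcast average, with heterogeneous constraints, are treated in \cite{GPCL} for a common quadratic cost that does not involve the previous action. We know of no earlier bound of order $1/n$ for the present dynamics that is uniform in the costs and in the number of players. The proof uses the fact that all stations react to the same scalar. Without this, the bound is false (Remark \ref{rem:ring}).

\section{The analytical model}
\label{sec:model}

Prices belong to $\Lambda$, which is either $\R$ or a grid $\tau\Z$ with $\tau>0$. Station $i\in\{1,\dots,m\}$ chooses its price in a nonempty set $P_i$, the intersection of $\Lambda$ with a closed, possibly unbounded, interval. We write $P=\prod_iP_i$, $[r]_+=\max\{r,0\}$ and $\one=(1,\dots,1)$.

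The displayed index is $z=\Phi(p)$, where $\Phi:P\to\Lambda$ satisfies
\begin{equation}
\label{eq:index}
\Phi(p)-\Phi(q)\le\max_j\,[p_j-q_j]_+\qquad\text{for all }p,q\in P.
\end{equation}
This holds for every nondecreasing function on $\Lambda^m$ such that $\Phi(p+h\one)=\Phi(p)+h$ for $h\in\Lambda$. Examples are the arithmetic mean, weighted means and the median, rounded down to the grid when $\Lambda=\tau\Z$.

If its present price is $x$ and the index is $z$, station $i$ pays for the new price $u$ the cost
\begin{equation}
\label{eq:cost}
c_i(u;x,z)=H_i(u-z)+K_i(u-x)+V_i(u),
\end{equation}
where $H_i,K_i,V_i:\R\to\R$ are convex. We assume that $c_i(\cdot\,;x,z)$ is coercive on $P_i$, that is, its sublevel sets in $P_i$ are bounded. It then has a least minimizer on $P_i$. We call it the best reply and denote it by $R_i(x,z)$.

The main example consists of the following terms, which we call the \emph{petrol costs}.

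\smallskip
{\it i) Competition and fidelity costs.} The station estimates the index by $z+\xi_i$, where the error $\xi_i$ is integrable, with distribution function $F_i$. With $\alpha_i,\beta_i>0$,
\[
H_i(r)=\E\big[\alpha_i[\xi_i-r]_++\beta_i[r-\xi_i]_+\big].
\]

{\it ii) Reputation cost.} $K_i(r)=\gamma_ir^2/2$, with $\gamma_i\ge0$.

\smallskip
{\it iii) Absolute price cost.} $V_i(r)=\delta_ir^2/2$, with $\delta_i\ge0$.

\smallskip
\noindent
These costs are coercive, since $H_i(r)\ge\min\{\alpha_i,\beta_i\}(|r|-\E|\xi_i|)$. If $F_i$ is continuous, differentiation under the expectation gives
\begin{equation}
\label{eq:Hprime}
H_i'(r)=(\alpha_i+\beta_i)F_i(r)-\alpha_i .
\end{equation}

\begin{remark}
\label{rem:original}
By the \emph{original model} we mean that of \cite[Section 2]{BPR}. There $m\ge2$, $P_i=\Lambda=\R$, $\Phi$ is the arithmetic mean, the coefficients $\alpha,\beta,\gamma,\delta>0$ are common to all stations, and $\xi_i\sim N(0,\sigma_i^2)$ with $\sigma_i>0$. In the \emph{clustered model} of \cite[Section 3]{BPR}, the four coefficients may also depend on the station. The form \eqref{eq:cost} includes further cases, such as a cost of change proportional to $|u-x|$.
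\end{remark}

\subsection{Well-posedness}

We need one comparison property of the best replies. Its proof is the standard exchange argument of monotone comparative statics and discrete convexity \cite{Topkis,Murota}.

\begin{proposition}
\label{prop:reply}
For the costs \eqref{eq:cost}, the inequality
\begin{equation}
\label{eq:reply}
R_i(x,z)-R_i(x',z')\le L\max\{0,\;x-x',\;z-z'\}
\end{equation}
holds with $L=1$ for all $i$, all $x,x'\in P_i$ and all $z,z'\in\Lambda$. In the original and clustered models it holds with
\begin{equation}
\label{eq:L0}
L=L_0:=\max_i\frac{A_i+\gamma_i}{A_i+\gamma_i+\delta_i},
\qquad A_i:=\frac{\alpha_i+\beta_i}{\sigma_i\sqrt{2\pi}} .
\end{equation}
\end{proposition}

\begin{proof}
Let $u=R_i(x,z)$ and $u'=R_i(x',z')$. Suppose that
\[
h:=u-u'-\max\{0,x-x',z-z'\}>0 .
\]
Since $h\in\Lambda$ and $h\le u-u'$, both $u-h$ and $u'+h$ belong to $P_i$. A convex function $f$ satisfies $f(b-h)+f(b'+h)\le f(b)+f(b')$ whenever $b-b'\ge h$. We apply this to $H_i$ at $(u-z,u'-z')$, to $K_i$ at $(u-x,u'-x')$ and to $V_i$ at $(u,u')$. Adding, we get
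\[
c_i(u-h;x,z)+c_i(u'+h;x',z')\le c_i(u;x,z)+c_i(u';x',z').
\]
Since $u'$ is a minimizer, $c_i(u-h;x,z)\le c_i(u;x,z)$. This is impossible, because $u$ is the least minimizer.

In the Gaussian models, $H_i'(u-z)+\gamma_i(u-x)+\delta_iu=0$, and $0\le H_i''\le H_i''(0)=A_i$ by \eqref{eq:Hprime}. Subtracting the equation for $u'$ and using the mean value theorem, we find $a\in[0,A_i]$ such that
\begin{equation}
\label{eq:difference}
u-u'=\frac{\gamma_i(x-x')+a(z-z')}{a+\gamma_i+\delta_i}.
\end{equation}
The claim follows because $(a+\gamma_i)/(a+\gamma_i+\delta_i)$ increases with $a$.
\end{proof}

The number $L_0$ is the contraction constant given by the proof in \cite{BPR}.

\subsection{The daily price changes}

In this subsection $\Phi:P\to\Lambda$ and $R_i:P_i\times\Lambda\to P_i$ are arbitrary maps satisfying \eqref{eq:index} and \eqref{eq:reply} for some $L\in(0,1]$. Define $G:P\to P$ by $G_i(p)=R_i(p_i,\Phi(p))$. Given the initial vector $p_0\in P$, we set
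\[
p_{n+1}=G(p_n),\qquad z_n=\Phi(p_n),\qquad d_{i,n}=p_{i,n+1}-p_{i,n},\qquad S_n=1+L+\dots+L^n,
\]
where $p_{i,n}$ is the price of station $i$ on day $n$.

\begin{definition}
As in \cite{BPR}, we call $p^*\in P$ a (mean field) equilibrium if $G(p^*)=p^*$.
\end{definition}

By \eqref{eq:index} and \eqref{eq:reply},
\begin{equation}
\label{eq:onesided}
\max_i\,[G_i(p)-G_i(q)]_+\le L\max_i\,[p_i-q_i]_+ .
\end{equation}
Thus $G$ is order-preserving and $L$-Lipschitz, while $\Phi$ is $1$-Lipschitz.

The next lemma is the main step. Take $L=1$ for a moment, and suppose that some price rises by $\varepsilon$ on day $n$. By \eqref{eq:onesided}, some price has risen by at least $\varepsilon$ on every earlier day. The station concerned may change from day to day, so this alone forces no price to travel far. The lemma shows that the whole period splits into just two parts. In the first, one station raises its price by at least $\varepsilon$ every day. In the second, the index rises at average speed at least $\varepsilon$.

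\begin{lemma}
\label{lem:key}
Let $n\ge0$ and $0<\varepsilon\le\max_jd_{j,n}$, and put $\varepsilon_k=\varepsilon L^{k-n}$ for $0\le k\le n$. There exist a day $t\in\{0,\dots,n\}$ and a station $i$ such that
\begin{equation}
\label{eq:twoparts}
d_{i,k}\ge\varepsilon_k\quad\text{for }0\le k\le t,
\qquad\text{and}\qquad
z_n-z_t\ge\sum_{k=t}^{n-1}\varepsilon_k .
\end{equation}
In particular,
\begin{equation}
\label{eq:key}
\varepsilon L^{-n}S_n\le(p_{i,t+1}-p_{i,0})+L(z_n-z_t).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:onesided}, $\max_j[d_{j,k+1}]_+\le L\max_j[d_{j,k}]_+$. Hence $\max_jd_{j,k}\ge\varepsilon_k$ for every $k\le n$.

Let $t$ be the least day in $\{0,\dots,n\}$ for which the second inequality in \eqref{eq:twoparts} holds. It exists, because the inequality holds for $t=n$. Choose $i$ with $d_{i,t}\ge\varepsilon_t$.

Suppose that $d_{i,s}<\varepsilon_s$ for some $s<t$, and take the largest such $s$. We compare the decisions of station $i$ on days $s$ and $t$. Set
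\[
X=p_{i,t}-p_{i,s},\qquad Y=p_{i,t+1}-p_{i,s+1}.
\]
We have $d_{i,k}\ge\varepsilon_k$ for $s<k\le t$, and $\varepsilon_{k+1}=L\varepsilon_k$. Therefore
\begin{equation}
\label{eq:Y}
Y\ge\sum_{k=s+1}^{t}\varepsilon_k=L\sum_{k=s}^{t-1}\varepsilon_k>0,
\end{equation}
and
\[
Y-LX=d_{i,t}+(1-L)\sum_{k=s+1}^{t-1}d_{i,k}-Ld_{i,s}
>\varepsilon_t+(1-L)\sum_{k=s+1}^{t-1}\varepsilon_k-L\varepsilon_s=0 .
\]
On the other hand, \eqref{eq:reply} gives $Y\le L\max\{0,X,z_t-z_s\}$. Since $Y>0$ and $Y>LX$, we must have $Y\le L(z_t-z_s)$. By \eqref{eq:Y}, $z_t-z_s\ge\sum_{k=s}^{t-1}\varepsilon_k$, and so
\[
z_n-z_s\ge\sum_{k=s}^{n-1}\varepsilon_k .
\]
This contradicts the minimality of $t$, and \eqref{eq:twoparts} is proved.

Finally, \eqref{eq:twoparts} gives $p_{i,t+1}-p_{i,0}\ge\sum_{k=0}^t\varepsilon_k$ and $L(z_n-z_t)\ge\sum_{k=t+1}^n\varepsilon_k$. The sum of these two inequalities is \eqref{eq:key}.
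\end{proof}

\begin{theorem}
\label{thm:main}
Assume \eqref{eq:index} and \eqref{eq:reply} with $L\in(0,1]$. For all $p_0,q\in P$ and all $n\ge0$,
\begin{equation}
\label{eq:main}
\|p_{n+1}-p_n\|\le L^n\left(\|G(q)-q\|+\frac{1+L+L^{n+1}}{S_n}\,\|p_0-q\|\right).
\end{equation}
In particular, for every equilibrium $p^*$,
\begin{equation}
\label{eq:three}
\|p_{n+1}-p_n\|\le\frac{3\,\|p_0-p^*\|}{n+1}.
\end{equation}
Whether or not an equilibrium exists,
\begin{equation}
\label{eq:diameter}
\|p_{n+1}-p_n\|\le\frac{2}{n+1}\max_{0\le k,l\le n+1}\|p_k-p_l\| .
\end{equation}
\end{theorem}

\begin{proof}
The maps $-R_i(-x,-z)$ and $-\Phi(-p)$ satisfy the same hypotheses and generate the orbit $(-p_n)$. It is therefore enough to bound $\varepsilon:=\max_jd_{j,n}$.

Put $\eta=\|G(q)-q\|$ and $D=\|p_0-q\|$. To prove \eqref{eq:main} we may assume that $\varepsilon>L^n\eta$. Let $i$ and $t$ be given by Lemma \ref{lem:key}, let $q_k=G^k(q)$, and define
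\[
u_k=p_{i,k}-q_{i,k},\qquad y_k=z_k-\Phi(q_k).
\]
The Lipschitz bounds give $|u_k|\le L^kD$, $|y_k|\le L^kD$ and $\|q_{k+1}-q_k\|\le L^k\eta$. By the last of these,
\[
(q_{i,t+1}-q_{i,0})+L\big(\Phi(q_n)-\Phi(q_t)\big)
\le\eta\sum_{k=0}^tL^k+L\eta\sum_{k=t}^{n-1}L^k=\eta S_n .
\]
Combining this with \eqref{eq:key}, we obtain
\begin{equation}
\label{eq:threeterms}
(\varepsilon L^{-n}-\eta)S_n\le-u_0+(u_{t+1}-Ly_t)+Ly_n .
\end{equation}

We now bound the middle term. By \eqref{eq:twoparts},
\[
u_{t+1}-u_t\ge L^t(\varepsilon L^{-n}-\eta)>0,
\]
and by \eqref{eq:reply}, $u_{t+1}\le L\max\{0,u_t,y_t\}$. If $u_{t+1}>0$, then $u_{t+1}>L\max\{0,u_t\}$, which forces $u_{t+1}\le Ly_t$. Hence $u_{t+1}\le L[y_t]_+$ in every case, and
\[
u_{t+1}-Ly_t\le L[-y_t]_+\le LD .
\]
The right-hand side of \eqref{eq:threeterms} is thus at most $(1+L+L^{n+1})D$. This proves \eqref{eq:main}. Taking $q=p^*$ and using $S_n\ge(n+1)L^n$ gives \eqref{eq:three}.

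For \eqref{eq:diameter} we may assume that $\varepsilon>0$. The left-hand side of \eqref{eq:key} is at least $(n+1)\varepsilon$, and its right-hand side is at most $\|p_{t+1}-p_0\|+\|p_n-p_t\|$.
\end{proof}

\begin{corollary}
\label{cor:conv}
Under the hypotheses of Theorem \ref{thm:main}, the following are equivalent: (a) an equilibrium exists; (b) some orbit is bounded; (c) every orbit converges to an equilibrium.
\end{corollary}

\begin{proof}
Clearly (c) implies (a), and (a) implies (b). If (b) holds, all orbits are bounded, because $G$ is nonexpansive. Along any orbit, $\|G(p_n)-p_n\|\to0$ by \eqref{eq:diameter}. The orbit has a cluster point $p^*$ in the closed set $P$, and $G(p^*)=p^*$ by continuity. Since $\|p_n-p^*\|$ is nonincreasing, the whole orbit converges to $p^*$.
\end{proof}

\begin{corollary}
\label{cor:grid}
Under the hypotheses of Theorem \ref{thm:main}, let $\Lambda=\tau\Z$. If $p^*$ is an equilibrium, then $p_n$ is an equilibrium for every $n\ge3\|p_0-p^*\|/\tau$. If each $P_i$ has at most $M+1$ points, then $p_{2M}$ is an equilibrium.
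\end{corollary}

\begin{proof}
By \eqref{eq:three} in the first case, and by \eqref{eq:diameter} with $n=2M$ in the second, $\|p_{n+1}-p_n\|<\tau$. Hence $p_{n+1}=p_n$.
\end{proof}

\begin{remark}
\label{rem:meaning}
With $q=p_0$, \eqref{eq:main} is the classical estimate $\|p_{n+1}-p_n\|\le L^n\|p_1-p_0\|$. With $L=1$, it shows that $\|p_{n+1}-p_n\|$ tends to $\inf_q\|G(q)-q\|$, even when there is no equilibrium. No parameter-free decay can hold for $\|p_n-p^*\|$. Indeed, in the original model $p^*$ does not depend on $\gamma$, while $p_n\to p_0$ as $\gamma\to\infty$ for each fixed $n$.
\end{remark}

\subsection{Mean field equilibrium}

Corollary \ref{cor:conv} reduces convergence to existence. We now settle existence and uniqueness for the petrol costs.

\begin{theorem}
\label{thm:class}
Let $\Lambda=\R$ and let $\Phi$ be the arithmetic mean. Consider the petrol costs with $\alpha_i,\beta_i>0$ and $\gamma_i,\delta_i\ge0$, and assume that each $F_i$ is continuous and strictly increasing on $\R$. Set
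\[
\kappa_i=F_i^{-1}\Big(\frac{\alpha_i}{\alpha_i+\beta_i}\Big),\qquad
\kappa=\frac1m\sum_i\kappa_i,\qquad
J=\{z\in\R: z+\kappa_i\in P_i\text{ for all }i\}.
\]
\begin{enumerate}
\item[(i)] If $\delta_i>0$ for at least one $i$, there is exactly one equilibrium.
\item[(ii)] Let all $\delta_i=0$ and $\kappa=0$. If $J$ is empty, there is exactly one equilibrium. Otherwise the equilibria are the vectors $(z+\kappa_i)_i$ with $z\in J$.
\item[(iii)] Let all $\delta_i=0$ and $\kappa>0$. If some $P_i$ is bounded above, there is exactly one equilibrium. Otherwise there is none, and $p_n-nv\one$ converges for every $p_0\in P$, where $v$ is the unique positive solution of
\begin{equation}
\label{eq:speed}
v=\frac1m\sum_iF_i^{-1}\Big(\frac{\alpha_i-\gamma_iv}{\alpha_i+\beta_i}\Big).
\end{equation}
\item[(iv)] If all $\delta_i=0$ and $\kappa<0$, the conclusions of (iii) hold with ``below'' and ``negative'' in place of ``above'' and ``positive''.
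\end{enumerate}
Whenever an equilibrium exists, every orbit converges to one and \eqref{eq:three} holds.
\end{theorem}

\begin{proof}
The last sentence follows from Proposition \ref{prop:reply}, Theorem \ref{thm:main} and Corollary \ref{cor:conv}. Case (iv) follows from (iii) by changing the sign of prices and errors and exchanging $\alpha_i$ with $\beta_i$.

{\it Reduction to one equation.} By \eqref{eq:Hprime}, $H_i$ is strictly convex and of class $C^1$, with minimum at $\kappa_i$. Let $T_i(z)$ be the minimizer of $H_i(u-z)+\delta_iu^2/2$ over $u\in P_i$. The reputation cost has zero derivative at $u=x$. The first-order conditions therefore show that $R_i(x,z)=x$ if and only if $x=T_i(z)$. Thus the equilibria are the vectors $(T_i(z))_i$, where $z$ is a zero of
\[
\Psi(z)=\frac1m\sum_i\psi_i(z),\qquad\psi_i(z)=T_i(z)-z .
\]
By Proposition \ref{prop:reply} with $K_i=0$, the map $T_i$ is nondecreasing and $1$-Lipschitz. So each $\psi_i$ is continuous and nonincreasing.

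{\it Uniqueness.} Suppose that $\Psi$ has two zeros $z'<z''$. Then each $\psi_i$ equals a constant $b_i$ on $[z',z'']$. For $z\in(z',z'')$, the point $T_i(z)=z+b_i$ is interior to $P_i$, and hence
\[
H_i'(b_i)+\delta_i(z+b_i)=0 .
\]
This forces $\delta_i=0$ and $b_i=\kappa_i$ for every $i$. It follows that $\kappa=0$ and $[z',z'']\subset J$. Conversely, in case (ii) every $z\in J$ is a zero of $\Psi$, with $T_i(z)=z+\kappa_i$. This proves the uniqueness assertions and the description in (ii).

{\it Existence.} The point $T_i(z)$ is the projection onto $P_i$ of the unconstrained minimizer. If $\delta_i>0$, that minimizer has modulus at most $\max\{\alpha_i,\beta_i\}/\delta_i$, so $T_i$ is bounded. As the other $\psi_j$ are nonincreasing, $\Psi(z)\to\mp\infty$ for $z\to\pm\infty$. This proves (i).

If all $\delta_i=0$, then $T_i(z)$ is the projection of $z+\kappa_i$. As $z\to+\infty$, $\Psi(z)$ tends to $-\infty$ if some $P_i$ is bounded above, and is eventually equal to $\kappa$ otherwise. As $z\to-\infty$, it tends to $+\infty$ if some $P_i$ is bounded below, and is eventually equal to $\kappa$ otherwise. Hence $\Psi$ has a zero in case (ii), and in case (iii) when some $P_i$ is bounded above. In the remaining case of (iii), $\Psi\ge\kappa>0$, and there is no equilibrium.

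{\it Escape.} Consider this remaining case. Let $r_i(v)$ be the $i$-th summand in \eqref{eq:speed}, for $0\le v<\min_j\alpha_j/\gamma_j$, where $\alpha_j/0=+\infty$. On this interval, $\frac1m\sum_ir_i(v)-v$ is continuous and decreases strictly from $\kappa$ to $-\infty$. So \eqref{eq:speed} has a unique positive solution $v$.

Let $R_i^0$ and $G^0$ be the best replies and the transition map without price constraints. Since all $\delta_i=0$, we have $G^0(p+h\one)=G^0(p)+h\one$ for all $h\in\R$. The vector $q=(r_i(v))_i$ has mean $v$, and $H_i'(q_i)+\gamma_iv=0$. These are the first-order conditions for $G^0(q)=q+v\one$. The replies $R_i^0-v$ satisfy \eqref{eq:reply} with $L=1$, and they generate the map $G^0-v\one$, which fixes $q$. By Corollary \ref{cor:conv}, its orbits $(G^0)^n(p)-nv\one$ converge for every $p\in\R^m$.

No $P_i$ is bounded above, so $G_i=\max\{G_i^0,\inf P_i\}\ge G_i^0$. As $G^0$ is order-preserving, induction gives $p_n\ge(G^0)^n(p_0)$. Thus all coordinates of $G^0(p_n)$ tend to $+\infty$. From some day on we therefore have $p_{n+1}=G^0(p_n)$, and $p_n-nv\one$ converges.
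\end{proof}

\begin{remark}
By (i), a single station with a positive absolute price cost makes the whole market converge to a unique equilibrium. The theorem also covers the constrained problem raised in \cite[Remark 3]{BPR}. If $P_i=[0,\infty)$ in the original model, all prices converge to $z^*=[\alpha-\beta]_+/(2\delta)$. Indeed $H_i'(0)=(\beta-\alpha)/2$, and the first-order condition gives $T_i(z^*)=z^*$ for every $i$.
\end{remark}

\subsection{The least contraction constant}

The constant $L_0$ in \eqref{eq:L0} is determined by one station alone. In the original model it can be replaced by a constant that involves all the stations and is optimal.

\begin{proposition}
\label{prop:lambda}
In the original model, let $\theta=\gamma/(\gamma+\delta)$. There is a unique $\lambda\in(\theta,L_0]$ such that
\[
\frac1m\sum_iw_i(\lambda)=1,\qquad\text{where}\quad
w_i(\lambda)=\frac{A_i}{\lambda(A_i+\gamma+\delta)-\gamma},
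\]
and $\lambda<L_0$ unless all $\sigma_i$ are equal. In the norm $\|p\|_w=\max_i|p_i|/w_i(\lambda)$, the map $G$ is a $\lambda$-contraction and \eqref{eq:main} holds with $L=\lambda$. There is no norm on $\R^m$ in which $G$ has a smaller Lipschitz constant.
\end{proposition}

\begin{proof}
Each $w_i$ is positive, continuous and strictly decreasing on $[\theta,1]$. We have $w_i(\theta)=1/\theta>1$ and $w_i(L_0)\le1$, with equality exactly when $A_i=\max_jA_j$. This proves the assertions on $\lambda$. From now on we write $w_i=w_i(\lambda)$.

We use the variables $\hat p_i=p_i/w_i$. The index becomes the weighted mean $\frac1m\sum_iw_i\hat p_i$, which satisfies \eqref{eq:index}. The replies become $R_i(w_i\hat x,z)/w_i$. By \eqref{eq:difference}, they satisfy \eqref{eq:reply} with $L=\lambda$ provided that
\[
\gamma w_i+a\le\lambda w_i(a+\gamma+\delta)\qquad\text{for all }a\in[0,A_i].
\]
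Both sides are affine in $a$. The inequality holds at $a=0$ because $\lambda>\theta$, and it is an equality at $a=A_i$. Hence \eqref{eq:onesided} and Theorem \ref{thm:main} apply in the new variables.

The map $G$ is of class $C^1$ by the implicit function theorem. At $p^*=\frac{\alpha-\beta}{2\delta}\one$ every best reply equals the mean. Since $H_i''(0)=A_i$, the Jacobian matrix satisfies
\[
\big(G'(p^*)w\big)_i=\frac{\gamma w_i+A_i\,\frac1m\sum_jw_j}{A_i+\gamma+\delta}=\lambda w_i .
\]
Thus $G(p^*+hw)-G(p^*)=\lambda hw+o(h)$ as $h\to0$, and the Lipschitz constant is at least $\lambda$ in every norm.
\end{proof}

\begin{remark}
Let $\sigma_1\to0$ with all other parameters fixed. Then $L_0\to1$, whereas $\lambda$ stays bounded away from $1$. Indeed $w_1(\mu)\le1/\mu$ for $\mu\in[\theta,1]$, while $w_j(1)<1$ for $j\ge2$. So $\sum_iw_i(\mu)<m$ for some $\mu<1$ independent of $\sigma_1$.
\end{remark}

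\section{Examples}
\label{sec:examples}

We first show that Theorem \ref{thm:main} is sharp up to a small absolute factor, on every day $n$.

\begin{proposition}
\label{prop:sharp}
Fix $n\ge0$.
\begin{enumerate}
\item[(i)] For every $C<2$, there is an instance of the original model, with positive initial and equilibrium prices, such that $\|p_{n+1}-p_n\|>C\|p_0-p^*\|/(n+1)$.
\item[(ii)] For every $L\in(0,1]$, there are maps satisfying \eqref{eq:index} and \eqref{eq:reply}, an equilibrium $p^*$ and $p_0\ne p^*$ such that
\[
\|p_{n+1}-p_n\|=\frac{1+L^{n+1}}{S_n}\,L^n\|p_0-p^*\| .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $b=2/(n+1)$, and take
\[
\gamma=1,\qquad\delta=\sigma_i=\frac1m,\qquad\beta=b,\qquad\alpha=b+\frac4m .
\]
Then $p^*=2\cdot\one$. Station $1$ starts at price $1$ and the others at price $3$, so $\|p_0-p^*\|=1$. Stations $2,\dots,m$ have equal prices on every day.

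As $m\to\infty$, the costs converge locally uniformly to $b|u-z|+(u-x)^2/2$. They are uniformly strongly convex, so the best replies converge to the minimizer of this limit, which is the projection of $z$ onto $[x-b,x+b]$. By \eqref{eq:reply}, this convergence is locally uniform in $(x,z)$. Since $z_k=p_{2,k}+(p_{1,k}-p_{2,k})/m$, induction on $k$ gives
\[
(p_{1,k},p_{2,k})\longrightarrow(1+kb,\,3)\qquad\text{for }0\le k\le n+1 .
\]
Hence $d_{1,n}\to2/(n+1)$, and it suffices to take $m$ large.

(ii) Let $m=2$, $P_1=P_2=\R$ and $b=2L^{n+1}/S_n$. Let $\Phi$ be the price of station $2$, and set
\[
R_1(x,z)=\min\{Lx+b,\,Lz\},\qquad R_2(x,z)=Lx .
\]
These maps satisfy \eqref{eq:index} and \eqref{eq:reply}, and $p^*=0$ is an equilibrium. Starting from $p_0=(-1,1)$, we have $p_{2,k}=L^k$. For $1\le k\le n+1$ we have $bS_{k-1}\le2L^k$, and so $p_{1,k}=-L^k+bS_{k-1}$ by induction. Therefore
\[
\|p_{n+1}-p_n\|=d_{1,n}=L^n(1-L+b)=L^n\,\frac{1+L^{n+1}}{S_n}. \qedhere
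\]
\end{proof}

The bound $2M$ in Corollary \ref{cor:grid} also has the right order. Take $P_i=\{0,\tau,\dots,M\tau\}$, $H_i=0$, $K_i(r)=r^2/(2\tau)$ and $V_i(r)=-r$. A station that starts at $0$ then raises its price by $\tau$ on each of $M$ days.

\begin{remark}
\label{rem:ring}
The common index is essential. Place $m\ge n+2$ stations on a ring, and let station $i$ react to the price of station $i+1$ instead of the index. With $H_i(r)=K_i(r)=r^2/2$ and $V_i=0$, we get $p_{i,k+1}=(p_{i,k}+p_{i+1,k})/2$. This map is order-preserving and nonexpansive, and it fixes $0$. However,
\[
d_{1,n}=2^{-n-1}\sum_{k=0}^{n+1}\left(\binom n{k-1}-\binom nk\right)p_{1+k,0}.
\]
For a suitable $p_0\in\{-1,1\}^m$ this equals $2^{-n}\binom n{\lfloor n/2\rfloor}\sim\sqrt{2/(\pi n)}$. So no bound of order $1/n$ holds uniformly in $m$.
\end{remark}

{\it \underline{A numerical comparison}.}
Take the coefficients fitted to the Trento data in \cite[Table 1]{BPR}. The values of $\sigma_i$ are not listed there, and for illustration we set them all equal to $0.05$ euro per litre. The maximum in \eqref{eq:L0} is then attained by the cluster with $\alpha=67.2$, $\beta=0.287$, $\gamma\approx0$ and $\delta=7.57$, and $L_0\approx0.9861$. On day $30$, \eqref{eq:banach} bounds the largest price change by about $1.31\,D$. The parameter-free bound \eqref{eq:three} is about $0.097\,D$, and \eqref{eq:main} with $L=L_0$ gives about $0.068\,D$.

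\end{document}
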